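# IDENTIFYING GENERICALLY WEIGHTED BOUNDED-DEGREE GRAPHS FROM CONSTANT-RANK EXCITATIONS OF A HIGH-ORDER GRAPH FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies whether a graph can be identified exactly from the outputs of an unknown graph filter driven by low-rank excitations. Take any connected graph with $N$ nodes and degrees at most $d$, excited by independent sources at any $R$ nodes, where $32d^2\le R\le N/(7d^2)$. Let the frequency response be analytic and non-algebraic, as for heat diffusion, or a polynomial of sufficiently high order. We prove that, for almost all edge weights and source powers, the graph is the unique sparsest graph of degree at most $d$ consistent with the output covariance, and its weights are determined up to scale. The filter, the source locations and the source powers are all unknown. For filters that fall sharply enough after each of the first $2d$ nonzero frequencies, we also give an algorithm that runs in polynomial time for fixed $d$. For $N\ge 2d^3$, almost all weights and enough samples, it finds every edge from an arbitrary unknown excitation whose rank after centering is at least $2d$. On regular graphs, a rank proportional to $d$ is necessary.

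***Index Terms*—** graph signal processing, topology identification, low rank excitation, identifiability, community detection

## 1. INTRODUCTION

Graph signal processing (GSP) describes many network processes as graph filters acting on an input signal. This turns the inference of a network from nodal data into a system identification problem [1]. In practice the filter is rarely known, and the input is often confined to a few nodes or modes. We ask how much of the graph can be learned when both difficulties are present.

Methods that allow an unknown filter have relied on rich inputs. With white inputs, the output covariance reveals the eigenvectors of the graph, and one looks for a sparse graph having them [2, 3]. With colored inputs, one first identifies the filter as a matrix [4, 5], which takes inputs of rank $N$ even when they are observed [4, Proposition 1]. Fewer inputs suffice in [6], where the dynamics are known and the inputs are observed and well spread. For an unknown filter with low-rank inputs, Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie [7, 8] regarded exact inference as infeasible in general, and showed how to approximate the communities instead. Later work treats centrality in the same setting [9].

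In this paper, we return to exact inference in the model of [7]. We have two results, both for arbitrary connected topologies of degree at most $d$ and almost all edge weights. First, if the filter has high order and the excitation matrix belongs to a known finite family, such as all binary matrices, then any rank between $32d^2$ and $N/(7d^2)$ identifies the graph as the sparsest fit of degree at most $d$. The required rank does not grow with $N$, and the sources may all lie behind a single cut edge. Second, if $N\ge2d^3$ and the filter is sharply low-pass at each of the first $2d$ nonzero frequencies, then $2d$ principal components yield all edges, with no prior knowledge of the excitation.

The proof rests on the following observation. If a second Laplacian $S'$ explains the covariance $\Sigma$ with no more edges, then $S'\Sigma+\Sigma S'$ must be a tangent direction of the true model. This condition is linear in $S'$. We analyze it in the limit of an infinitely sharp low-pass filter, using the fact that a Galois group permutes the graph frequencies arbitrarily.

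Several ingredients have precedents. Comparing tangent spaces at a generic point follows Connelly's work on rigidity [10], and dimension comparisons identify sparsest causal models in [11]. Emmrich [12] showed that a large Galois group makes all minors of an eigenvector matrix nonzero. Our Lemma 2 is a version of his argument and of Harris's uniform position principle [13]. Other generic properties of weighted Laplacians appear in [14, 15]. The null-space step of our algorithm resembles the recovery of a local Hamiltonian from an eigenstate [16].

**Notation.** We write $e_i$ for the $i$th coordinate vector, $\mathbf 1$ for the all-ones vector and $\mathcal R(X)$ for the range of $X$. We set $n=N-1$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Norms are Euclidean or spectral. "Almost all" refers to Lebesgue measure.

## 2. GRAPH SIGNALS AND EXCITATION MODELS

**Graphs and graph filters.** For a graph $G$ on $\{1,\dots,N\}$ with edge set $E$, let $\mathcal L(G)$ be the space of Laplacians
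$$\sum_{ij\in E}w_{ij}(e_i-e_j)(e_i-e_j)^\top$$
with real weights. The true shift operator $S\in\mathcal L(G)$ has positive weights $w$. Its eigenvalues on $\mathbf 1^\perp$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $V=[v_1,\dots,v_n]$. A filter with frequency response $h$ is the matrix $\mathcal H(S)=h(S)$, and $h_a=h(\lambda_a)$. Throughout, $d\ge2$ is a known bound on the number of neighbors of a node.

**High-order filters.** We say that a filter has *algebraic order above $L_0$* if $h$ is analytic on $(0,\infty)$ and the functions $\lambda^ih(\lambda)^j$, $i+j\le L_0$, are linearly independent. The heat filter $\exp(-tS)$, $t>0$, has this property for every $L_0$, as does any analytic, non-algebraic response. A polynomial filter such as $(I-\alpha S)^{L-1}$ has it once its degree exceeds $L_0$.

**Low-rank excitations.** We observe
$$y^t=\mathcal H(S)Bu^t+\nu^t,\qquad t=1,\dots,T. \tag{1}$$
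Here $B\in\mathbb R^{N\times R}$, and the $u^t$ are i.i.d. with mean zero, covariance $P\succ0$ and finite fourth moments. The noise $\nu^t$ is independent, white and Gaussian, with unknown variance $\sigma^2$. The noiseless covariance and its centered version are
$$C_x=\mathcal H(S)BPB^\top\mathcal H(S),\qquad \Sigma=\Pi C_x\Pi. \tag{2}$$

If $B$ is unrestricted, every graph can reproduce (2). Our first result therefore assumes that $B$ lies in a known finite set $\mathcal B$ of $N\times R$ matrices. It also assumes that $P$ lies in a known affine space $\mathcal P$ of symmetric matrices, with $\dim\mathcal P\le R$ and $0\notin\mathcal P$. This covers the following cases.

- *Independent sources with unknown locations and powers.* Here $\mathcal B$ contains all choices of $R$ columns of $I$, and $\mathcal P$ consists of the diagonal matrices with $P_{11}=1$. The overall scale is absorbed by the filter.
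- *An unknown binary excitation matrix*, as in the experiments of [7]. Here $\mathcal B=\{0,1\}^{N\times R}$ and $\mathcal P=\{I\}$.
- *A known input covariance of rank $R$.* Both sets are singletons.

## 3. TOPOLOGY IDENTIFICATION FROM LOW-RANK DATA

A *model* consists of a Laplacian $S'$ with real weights and degrees at most $d$, an arbitrary polynomial filter, and matrices $B'\in\mathcal B$ and $P'\in\mathcal P$. Its covariance $\Sigma'$ is given by (2). Every function of $S'$ is a polynomial in $S'$, so competing filters are unrestricted.

### 3.1. Identification algorithms

Let $\hat C_y=T^{-1}\sum_ty^t(y^t)^\top$, let $\hat\sigma^2$ be its least eigenvalue, and put $\hat\Sigma=\Pi\hat C_y\Pi-\hat\sigma^2\Pi$. The *sparsest-fit estimator* is the Laplacian $\hat S$ of a model with the fewest edges subject to
$$\|\Sigma'-\hat\Sigma\|\le T^{-1/4}. \tag{3}$$

This is a nonconvex problem, but sharp low-pass filters allow a shortcut. The leading eigenvectors of $\Sigma$ are then close to $v_1,v_2,\dots$, which is the sketching property of [7]. Moreover, every node $i$ satisfies
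$$\sum_jw_{ij}\big(1-v_b(j)/v_b(i)\big)=\lambda_b.$$
Algorithm 1 searches for sparse weights that make the left side independent of $i$. After forming $\hat C_y$, it uses $N^{O(d)}$ operations.

---
**Algorithm 1** Topology identification from low-rank excitation.

1. **Input:** Signals $\{y^t\}_{t=1}^T$; degree bound $d$; tolerance $\tau$.
2. Compute the leading eigenvectors $\hat v_1,\dots,\hat v_{2d}$ of $\Pi\hat C_y\Pi$. For a node $i$ and a nonempty set $\mathcal N$ of at most $d$ other nodes, let $Q(i,\mathcal N)$ be the $2d\times|\mathcal N|$ matrix with entries $1-\hat v_b(j)/\hat v_b(i)$.
3. Consider all $l\ne1$ and $\mathcal N,\mathcal N'$ for which $[Q(1,\mathcal N),\,-Q(l,\mathcal N')]$ has exactly one singular value at most $\tau$. Take the corresponding unit right singular vector $(x,x')$ and record $\theta=Q(1,\mathcal N)x$.
4. For each $\theta$ and each node $i$, find a smallest $\mathcal N_i$ for which the least-squares solution of $Q(i,\mathcal N_i)x^i=\theta$ has residual at most $\tau$. Discard $\theta$ if some node has no such set.
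5. **Output:** For a remaining $\theta$ with the least $\sum_i|\mathcal N_i|$, the sets $\mathcal N_i$ and the matrix $\hat S$ with rows $\sum_{j\in\mathcal N_i}x^i_j(e_i-e_j)^\top$.
---

### 3.2. Theoretical Guarantees

**Theorem 1** *Given $G$, $d$, $\mathcal B$ and $\mathcal P$ as in Section 2, there is a finite $L_0$ with the following property. Suppose that:*

1. *$G$ is connected and has degrees at most $d$,*
2. *$32d^2\le R\le N/(7d^2)$,*
3. *$B\in\mathcal B$ and $\operatorname{rank}(\Pi B)=R$,*
4. *the filter has algebraic order above $L_0$.*

*Then, for almost all $(w,P)$ with $w>0$, $P\in\mathcal P$ and $P\succ0$:*

*(i) in every model with covariance $\Sigma$ and at most $|E|$ edges, $S'$ is a nonzero multiple of $S$;*

*(ii) as $T\to\infty$, the estimator (3) has edge set $E$ with probability tending to one, and $\hat S/\operatorname{tr}\hat S\to S/\operatorname{tr}S$ in probability.*

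The scale of $S$ cannot be identified, since it can be moved into the filter. Condition 3 holds for every placement of $R$ sources. No low-pass property is needed.

Theorem 1 also bears on community detection. The bound in [7, Theorem 1] requires $K\le R$ communities and contains a sketching error that persists as $T\to\infty$. Almost every $S$ has simple spectrum, and there are finitely many partitions. By (ii), spectral clustering on $\hat S/\operatorname{tr}\hat S$ with exact $K$-means therefore attains the optimal cost of spectral clustering on $S$, with probability tending to one. This holds for every $K$, including $K>R$.

The next result uses neither $\mathcal B$ nor $\mathcal P$.

**Theorem 2** *Suppose that:*

1. *$G$ is connected, has degrees at most $d$, and $N\ge2d^3$,*
2. *$B$ and $P\succ0$ are arbitrary, with $\operatorname{rank}(\Pi B)\ge2d$,*
3. *$h_1\ge\dots\ge h_n\ge0$, $h_{2d}>0$, and $h_{k+1}\le\eta h_k$ for $k\le2d$.*

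*For almost all $w>0$, there are $c,\tau_0>0$, depending only on $S$, $BPB^\top$ and $d$, such that the following holds. Let*
$$\epsilon=\eta+\|\hat C_y-C_x-\sigma^2I\|/h_{2d}^2. \tag{4}$$
*If $c\epsilon\le\tau\le\tau_0$, then Algorithm 1 returns the exact neighborhood of every node, and $\|\hat S/\operatorname{tr}\hat S-S/\operatorname{tr}S\|\le c\epsilon$.*

Condition 3 is the separability condition of [7], imposed at each of the first $2d$ nonzero frequencies. For heat diffusion, the first term of (4) tends to zero as the diffusion time grows. For a fixed filter, the second tends to zero as $T$ grows.

Neither theorem gives a uniform sample bound. The number of samples needed can be enormous when some nodes are far from all sources. We also do not estimate $L_0$, which matters only for algebraic filters.

## 4. EXAMPLES

The first example is a weighted square grid, so $d=4$. Under heat diffusion, Theorem 1 shows that 512 independent sources packed into one corner identify almost every such grid with $N\ge57{,}344$. For a sufficiently long diffusion, Theorem 2 needs eight sources. The other examples explain the hypotheses.

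The second example concerns the rank. Let $G$ be $d$-regular and $R\le d/2-1$, and let $B$, $P$ and the analytic response $h$ be known. The analytic map $w\mapsto\mathcal H(S)B$ has rank at most $NR\le|E|-2$. By the constant rank theorem, almost every $w$ lies on a fiber of dimension at least two. Hence Theorem 1(i) fails, and the rank in Theorem 2 is optimal up to a constant factor.

The third example shows that Condition 4 cannot be dropped. Let $\mathcal H(S)=(I+S)^{-1}$, and let $G$ contain a triangle $\{o,i,j\}$ in which $i,j$ have degree two and are not excited. The equation $(I+S)Y=B$ makes rows $i$ and $j$ of $Y=\mathcal H(S)B$ multiples of row $o$. For a Laplacian $X$ on the triangle, $XY=0$ thus imposes at most two conditions on three weights. A nonzero solution gives $(I+S+tX)Y=B$ for all $t$. So the weights are not identifiable, however many other nodes are excited.

The last examples concern sparsity and genericity. If $G$ is a path, then for small $t>0$ the matrix $S-tS^2$ is a Laplacian of degree at most four, with positive weights and the same ordered eigenvectors. It explains the same data with more edges. If $G$ has two unexcited pendant paths $o,a,b$ and $o,a',b'$ with equal weights, then exchanging the labels $b,b'$ changes the edge set but not $\Sigma$. So "almost all" cannot be replaced by "all".

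**Conclusions.** For generically weighted connected graphs of bounded degree and filters of high order, a constant-rank excitation from a known finite family determines the whole graph as the sparsest fit. Three questions remain open: whether the rank in Theorem 1 can be made linear in $d$, whether $P$ can be left entirely unknown there, and how many samples are needed.

## 6. PROOF OF THEOREM 1

Let $\mathbb K\subset\mathbb R$ be a countable field containing the entries of the matrices in $\mathcal B$ and of an affine basis of $\mathcal P$. We identify $P$ with its $\dim\mathcal P$ affine coordinates. Call a tuple of real numbers *generic* if it is algebraically independent over $\mathbb K$. Almost every tuple is generic. Write $\mathbb F=\mathbb K(w)$, and $\tilde X=V^\top XV$ for any $N\times N$ matrix $X$.

**Lemma 1** *Let $G$ be connected with $N\ge2$, and let $w$ be generic. Then $(\lambda_1,\dots,\lambda_n)$ is generic, and the Galois group of $\chi(x)=\det(xI-S)/x$ over $\mathbb F$ is the full symmetric group.*

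Before normalization, we may thus take $v_a=v(\lambda_a)$ for a single vector $v(x)$ of polynomials over $\mathbb F$. Consider homogeneous linear equations whose coefficients are rational expressions over $\mathbb F$ in these vectors. In our applications, normalizing the $v_a$ only rescales the equations. Field automorphisms preserve ranks, so we obtain the following.

**Symmetry principle.** *If one such equation follows from some others, the same is true after any permutation of the frequency indices.*

**Lemma 2** *Let $G$ be connected and $w$ generic.*

*(a) Given $n$ such equations in at most $m$ unknowns, one per frequency and permuted accordingly by the Galois group, any $m$ of them imply all of them.*

*(b) If $\mathcal W\subset\mathbf 1^\perp$ is spanned by at most $m$ vectors with entries in $\mathbb F$, then a vector of $\mathcal W$ orthogonal to $m$ of the $v_a$ is zero.*

Indeed, among any $m+1$ of the equations, one follows from the others. By symmetry, each follows from any $m$ others. This is (a), and (b) follows because the $v_a$ span $\mathbf 1^\perp$.

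Set $H=\operatorname{diag}(h_1,\dots,h_n)$, $\Phi=V^\top B$ and $C=\Phi P\Phi^\top$, so that $\tilde\Sigma=HCH$. We first regard the $h_a$ as free parameters. Moving $S$ in a direction $X\in\mathcal L(G)$ gives $\dot V=V\Xi$, where
$$\Xi_{ab}=\tilde X_{ab}/(\lambda_b-\lambda_a)\quad(a\ne b),\qquad\Xi_{aa}=0.$$
If also $\dot H=DH$ with $D$ diagonal, and $\dot P$ is parallel to $\mathcal P$, then
$$V^\top\dot\Sigma V=\Xi\tilde\Sigma+\tilde\Sigma\Xi^\top-H(\Xi C+C\Xi^\top)H+H(DC+CD+\Phi\dot P\Phi^\top)H. \tag{5}$$

We use two propositions.

**Proposition 1** *Let $G$ be connected, let $w$ be generic, and let $X$ be a Laplacian with real weights that commutes with $S$. Then $X\in\mathbb RS$ in each of the following cases.*

*(a) For two nodes $i,l$ at distance at least three in $G$, every edge of $X$ at $i$ or $l$ belongs to $G$.*

*(b) Both $G$ and $X$ have degrees at most $d$, $N\ge2d^3$, and $X$ has at most $|E|$ edges.*

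**Proposition 2** *Assume Conditions 1–3 of Theorem 1. Let $(w,P,h_1,\dots,h_n)$ be generic, with $P\succ0$. Suppose that the derivative (5) satisfies $\dot\Sigma=X'\Sigma+\Sigma X'$ for a Laplacian $X'$ with degrees at most $d$. Then $X'$ commutes with $S$. If $X'=0$, then $X\in\mathbb RS$, $D=0$ and $\dot P=0$.*

**Uniqueness at a generic point.** Let $(w,P,h_1,\dots,h_n)$ be generic, with $w>0$ and $P\succ0$. Put $\mu=|E|-1+n+\dim\mathcal P$.

In any model we may rescale a nonzero $S'$ so that one weight equals one. By Cayley–Hamilton on $\mathbf 1^\perp$, we may take the filter to have degree less than $n$. For a fixed edge set and $B'$, the covariance is then a polynomial map $f'$ over $\mathbb K$ of the remaining weights, the $n$ filter coefficients and $P'$. A model with at most $|E|$ edges has at most $\mu$ such parameters, with equality only if it has $|E|$ edges.

Let $f$ be this map for the true model. Its $\mu$ parameters are generic, because the weight ratios, $P$ and the $h_a$ are algebraic over them. Since the spectrum is simple, the $h_a$ can replace the filter coefficients as local coordinates. Proposition 2 with $X'=0$ shows that the differential of $f$ has rank $\mu$. By the Jacobian criterion for algebraic independence, $\mathbb K(\Sigma)$ has transcendence degree $\mu$.

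Suppose another model with at most $|E|$ edges has covariance $\Sigma$. Its parameters generate a field containing $\mathbb K(\Sigma)$. So there are exactly $\mu$ of them, they are generic, and $S'\neq0$. Every polynomial over $\mathbb K$ that vanishes at $\Sigma$ therefore vanishes on the entire images of both $f$ and $f'$.

Let $\mathcal T$ be the common kernel of the gradients of these polynomials at $\Sigma$. Choose $\mu$ entries of $\Sigma$ as a transcendence basis. Differentiating the minimal polynomials of the other entries shows that $\dim\mathcal T\le\mu$. Hence $\mathcal T$ is the range of the differential of $f$.

The curve $(I+tS')\Sigma(I+tS')$ lies in the image of $f'$, since it only changes the competing filter. Thus $S'\Sigma+\Sigma S'\in\mathcal T$. By Proposition 2, $S'$ commutes with $S$. Condition 2 implies $N\ge2d^3$, so Proposition 1(b) gives $S'\in\mathbb RS$.

**Stability at a generic point.** We next prove:

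$(\star)$ *For every $\varepsilon>0$ there is $\zeta>0$ such that every model with at most $|E|$ edges and $\|\Sigma'-\Sigma\|<\zeta$ has a multiple of $S'$ within $\varepsilon$ of $S$.*

We use standard facts about semialgebraic sets [17]. First-order definitions over $\mathbb K$ give sets that are semialgebraic over $\mathbb K$. Polynomial maps do not increase dimension. A nonempty semialgebraic set $\mathcal M$ satisfies $\dim(\overline{\mathcal M}\setminus\mathcal M)<\dim\mathcal M$. Finally, the points of a set that is semialgebraic over $\mathbb K$ have transcendence degree at most its dimension.

Take a ball containing $S$, with rational center and radius, and with diameter less than $\varepsilon$. Let $\mathcal M$ be the set of covariances of models that have at most $|E|$ edges and no multiple of $S'$ in this ball. Then $\dim\mathcal M\le\mu$, and $\Sigma\notin\mathcal M$ by uniqueness. Since $\Sigma$ has transcendence degree $\mu$, it is not in $\overline{\mathcal M}\setminus\mathcal M$ either. This proves $(\star)$.

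**Passing to a given filter.** Consider the tuples $(w,P,h_1,\dots,h_n)$ with $w>0$, $P\succ0$ and simple spectrum at which $(\star)$ fails. They form a semialgebraic set over $\mathbb K$ with no generic point. This set lies in the zero set of a nonzero polynomial $\varphi$ over $\mathbb K$, namely the product of the nonzero polynomials defining it.

By Lemma 1, we can choose a subtuple $w_0$ of $|E|-n$ weights such that $(\lambda,w_0)$ is a transcendence basis of $\mathbb K(w,\lambda)$. Treat $P$ and the $h_a$ as indeterminates. Then $\varphi$ is nonzero and algebraic over $\mathbb K(\lambda,w_0,P,h_1,\dots,h_n)$, so
$$\sum_j\psi_j(\lambda,w_0,P,h_1,\dots,h_n)\,\varphi^j=0$$
for polynomials $\psi_j$ over $\mathbb K$ with $\psi_0\ne0$. By Lemma 1, all tuples $(w,\lambda)$ with generic $w$ satisfy the same relations over $\mathbb K$. Hence, for every generic $w$, $\varphi=0$ implies $\psi_0=0$.

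Let $L_0$ be the largest degree of $\psi_0$ over the finitely many choices of $B$. Products of linearly independent families in separate variables are linearly independent. So Condition 4 makes
$$\psi_0\big(\lambda,w_0,P,h(\lambda_1),\dots,h(\lambda_n)\big)$$
a nonzero analytic function of the free variables $(\lambda,w_0,P)$. Its zero set is null. By the Jacobian criterion, applied to $w_0$ and the coefficients of $\chi$, the map $w\mapsto(\lambda,w_0)$ is a local diffeomorphism at every generic $w$. Therefore $(\star)$ holds for almost all $(w,P)$.

Property $(\star)$ implies (i). For (ii), we have $\|\hat\Sigma-\Sigma\|=O_P(T^{-1/2})$. With probability tending to one, the true model satisfies (3). The selected model then has at most $|E|$ edges and covariance within $2T^{-1/4}$ of $\Sigma$. By $(\star)$, a multiple of $\hat S$ converges to $S$ in probability. A Laplacian close enough to $S$ contains every edge of $E$, so the two edge sets agree. ∎

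### 6.1. Proof of Lemma 1

Treat the weights as indeterminates. The polynomial $\chi$ is homogeneous and monic in $x$. It has degree exactly one in each weight, since each edge contributes a rank-one matrix and appears in the trace. Also $\chi(0)\ne0$, since $G$ is connected.

Suppose that $\chi=\chi_1\chi_2$ with monic factors of positive degree. By Gauss's lemma the factors are polynomials in $w$, and they are homogeneous. Each weight occurs in exactly one factor. Each factor involves some weight, because $\chi(0)\neq0$. By connectivity, there are adjacent edges $e,e'$ whose weights occur in different factors. Setting all other weights to zero gives
$$x^2-2(w_e+w_{e'})x+3w_ew_{e'}=(x-\alpha w_e)(x-\beta w_{e'})$$
for constants $\alpha,\beta$. This requires both $\alpha=\beta=2$ and $\alpha\beta=3$, which is impossible. Thus $\chi$ is irreducible and its Galois group is transitive.

We now induct on $N$, the case $N=2$ being clear. Choose a node $u$ with $G-u$ connected, and set the weights at $u$ to zero. Then $\chi$ becomes $x\chi_{G-u}(x)$, which has distinct roots. The Galois group of a specialization with distinct roots is a permutation subgroup of the original group [18, Ch. VII, §2]. So the group of $\chi$ contains all permutations fixing one root. Being transitive, it is the symmetric group.

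Finally, suppose that the coefficients of $\chi$ satisfy an irreducible polynomial relation over $\mathbb K$. The same specialization and the induction hypothesis show that the relation is divisible by the variable representing $\chi(0)$. It would then say that $\chi(0)=0$. Hence the coefficients are algebraically independent, and so are the roots. ∎

### 6.2. Proof of Proposition 1

For graphs $G,G'$ on the same nodes, let $\kappa(G,G')$ be the dimension of the space of matrices in $\mathcal L(G')$ that commute with a generically weighted Laplacian of $G$. Specializing the weights can only increase this dimension.

Suppose that $G-u$ is connected, and that in $G'$ the node $u$ is not adjacent to all other nodes. Give zero weight to the edges of $G$ at $u$, and positive generic weights to the rest. The Laplacian then has kernel $\operatorname{span}(\mathbf 1,e_u)$. For a commuting $X\in\mathcal L(G')$, the vector $Xe_u$ is thus constant off $u$. It vanishes at a non-neighbor of $u$, so $X$ has no edge at $u$. This proves $\kappa(G,G')\le\kappa(G-u,G'-u)$.

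A connected graph can be reduced to any connected induced subgraph $G[A]$ by deleting nodes one at a time while staying connected. Therefore
$$\kappa(G,G')\le\kappa(G[A],G'[A]) \tag{6}$$
whenever $G[A]$ is connected and no node outside $A$ is adjacent in $G'$ to all of $A$.

*Part (a).* Let $G'$ contain all pairs except the non-edges of $G$ at $i$ and $l$. Let $A$ be a shortest path from $i$ to $l$ in $G$. No node is adjacent in $G'$ to both $i$ and $l$, so (6) applies. Apply it again to reduce the path to its first edge, noting that the deleted nodes are not adjacent to $i$. We get $\kappa(G,G')\le1$. Both $S$ and $X$ lie in $\mathcal L(G')$, so $X\in\mathbb RS$.

*Part (b).* We first prove a claim. Let $G,G'$ have degrees at most $d$ and more than $d^2+1$ nodes, with $G$ connected and $\kappa(G,G')\ge1$. Then $G'$ is connected, its edge set satisfies $|E'|\ge|E|$, and equality implies $\kappa(G',G)\ge1$.

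Take a nonzero commuting $Y\in\mathcal L(G')$ with entries in $\mathbb F$. The Galois group permutes its eigenvalues on the $v_a$. If two coincide, all do, and $Y$ is a multiple of $\Pi$, contrary to the degree bound. So they are distinct and, being conjugate, nonzero. Hence $G'$ is connected, and $Y$ commutes with the same matrices as $S$.

Since $G$ has more than $d^2+1$ nodes, two nodes are at distance at least three. By (a), the elements of $\mathcal L(G)$ commuting with $Y$ form the line $\mathbb RS$. Solving this linear system expresses the $|E|-1$ independent weight ratios of $S$ rationally in at most $|E'|-1$ weight ratios of $Y$. Thus $|E'|\ge|E|$. If equality holds, a multiple of $Y$ has generic weights on $G'$, so $\kappa(G',G)\ge1$. The claim follows.

Now let $X\ne0$ be as in (b), with graph $G'$. The claim shows that $G'$ is connected, $|E'|=|E|$ and $\kappa(G',G)\ge1$. Apply (6) and the claim in both directions. We find that a set of more than $d^2+1$ nodes is connected in $G$ if and only if it is connected in $G'$, and that it then spans equally many edges in both.

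Fix $ij\in E$. The graph $G-\{i,j\}$ has at most $2d-2$ components. One of them, $A$, has at least $(N-2)/(2d-2)>d^2+1$ nodes. We may assume that $A\cup\{i\}$ is connected, and hence so is $A\cup\{i,j\}$.

If $A\cup\{j\}$ is also connected, inclusion–exclusion of the edge counts of these four sets gives $ij\in E'$. Otherwise $j$ has no $G'$-neighbor in $A$, and the connectivity of $G'[A\cup\{i,j\}]$ again gives $ij\in E'$. Thus $G'=G$, and (a) completes the proof. ∎

### 6.3. Proof of Proposition 2

We need the following lemma, proved in Section 6.4.

**Lemma 3** *Assume Conditions 1 and 2 of Theorem 1, and let $w$ be generic. Let $G'$ have degrees at most $d$, and let*
$$Z=X+SX'-X'S,\qquad X\in\mathcal L(G),\quad X'\in\mathcal L(G'). \tag{7}$$
*Suppose that $\tilde Z_{ab}=0$ for all pairs with $a>b$ and $b<R$, with at most $R$ exceptions. Then $X$ and $X'$ commute with $S$.*

By Lemma 2(b), every $R\times R$ minor of $\Phi$ is nonzero. Let $\mathcal D$ be the space of all matrices $DC+CD+\Phi\dot P\Phi^\top$. Its dimension is at most $n+R$.

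**Reduction to one frequency response.** Let $G'$ be the graph of $X'$. A commuting $X$ has $\Xi=0$. A commuting $X'$ has diagonal $\tilde X'$, so that $\tilde X'\tilde\Sigma+\tilde\Sigma\tilde X'\in H\mathcal DH$. Let $\mathcal X$ be a complement, defined over $\mathbb F$, of the pairs in $\mathcal L(G)\times\mathcal L(G')$ whose members both commute with $S$. Put $\Gamma=\Xi-\tilde X'$. To show that $X$ and $X'$ commute with $S$, it suffices to show that
$$(X,X',M)\mapsto\Gamma\tilde\Sigma+\tilde\Sigma\Gamma^\top-H(\Xi C+C\Xi^\top)H+HMH \tag{8}$$
is injective on $\mathcal X\times\mathcal D$.

The minors of this map are polynomials in the $h_a$, with coefficients algebraic over $\mathbb K(w,P)$. So injectivity for one $H$ implies injectivity for the given generic $H$. We take $h_a=\varepsilon^{2^a}$ and let $\varepsilon\to0$.

**The low-pass limit.** The leading $R\times R$ block of $C$ is positive definite. Hence
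$$C=\Psi\operatorname{diag}(\delta_1,\dots,\delta_n)\Psi^\top, \tag{9}$$
where $\delta_b>0$ for $b\le R$ and $\delta_b=0$ otherwise. The matrix $\Psi$ is unit lower triangular, and its last $n-R$ columns are those of $I$. For $a>R$, the entry $\Psi_{aR}$ is the ratio of the minors of $\Phi$ on rows $\{1,\dots,R-1,a\}$ and $\{1,\dots,R\}$. In particular it is nonzero.

Let $U=H\Psi H^{-1}$, which tends to $I$. For symmetric $W$, define
$$\rho(W)_{ab}=\frac{(U^{-1}WU^{-\top})_{ab}}{h_b^2\delta_b},\qquad b\le R,\ a\ge b.$$
With $\hat\Gamma=U^{-1}\Gamma U$, direct substitution gives
$$\rho(\Gamma\tilde\Sigma+\tilde\Sigma\Gamma^\top)_{ab}=\hat\Gamma_{ab}+\frac{h_a^2\delta_a}{h_b^2\delta_b}\hat\Gamma_{ba},\qquad
\rho(HWH)_{ab}=\frac{h_a}{h_b}\,\frac{(\Psi^{-1}W\Psi^{-\top})_{ab}}{\delta_b}. \tag{10}$$

Thus $\rho(H\mathcal DH)$ is a fixed subspace with coordinate $(a,b)$ scaled by $\varepsilon^{2^a-2^b}$. These exponents are zero for $a=b$, and are positive and pairwise distinct for $a>b$. Choose a basis in echelon form with respect to increasing exponents. After rescaling, each basis vector converges to its part of lowest exponent, and these parts are independent. So the subspace converges to a subspace $\mathcal D_0$ of dimension at most $n+R$, spanned by diagonally supported vectors and off-diagonal coordinate vectors.

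Take $D=e_ae_a^\top$ and $\dot P=0$. For $a\le R$, the corresponding vector in (10) converges to twice the coordinate vector $(a,a)$. For $a>R$, it is supported on row $a$, with entries $(h_a/h_b)\Psi_{ab}$, so its direction converges to the coordinate $(a,R)$. These account for $n$ dimensions of $\mathcal D_0$. Consequently, all vectors in $\mathcal D_0$ vanish at the coordinates $a>b$, $b<R$, outside a set of at most $R$ exceptions.

Suppose that (8) has a nonzero kernel vector along a sequence $\varepsilon\to0$. Its component $(X,X')$ is nonzero, because $H$ is invertible. Normalize this component and pass to a nonzero limit in $\mathcal X$. By (8) and (10), $\rho(HMH)$ stays bounded, and its off-diagonal entries converge to $-\Gamma_{ab}$. Any limit point lies in $\mathcal D_0$. So the limiting pair has $\Gamma_{ab}=0$ for $a>b$, $b<R$, with at most $R$ exceptions.

Since $\tilde Z_{ab}=(\lambda_b-\lambda_a)\Gamma_{ab}$ for $a\ne b$, Lemma 3 shows that both members of the limiting pair commute with $S$. This contradicts the choice of $\mathcal X$. Hence (8) is injective.

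**The case $X'=0$.** Now $X\in\mathbb RS$ by Proposition 1(a), and (5) reduces to $DC+CD+\Phi\dot P\Phi^\top=0$. So $D$ preserves $\mathcal R(\Phi)$. Given $a\ne b$, take a nonzero $y\in\mathcal R(\Phi)$ vanishing at $R-1$ other indices. Since all maximal minors of $\Phi$ are nonzero, $y$ is unique up to scale and $y_ay_b\ne0$. Thus $Dy$ is a multiple of $y$, and $D_{aa}=D_{bb}$. It follows that $D=cI$ and $\dot P=-2cP$ for some $c$. As $0\notin\mathcal P$, we get $c=0$. ∎

### 6.4. Proof of Lemma 3

**Step 1: filling in rows.** We use the following rule for matrices of the form (7). Let $\mathcal I,\mathcal J$ be disjoint index sets with $|\mathcal I|\ge N/2$, and let $\tilde Z$ vanish on $\mathcal I\times\mathcal J$.

*If a row $a$ of $\tilde Z$ has $2d$ zeros in $\mathcal J\setminus\{a\}$, then it vanishes on all of $\mathcal J\setminus\{a\}$.*

To prove it, let $a\notin\mathcal I$, and take any $\mathcal J_0\subset\mathcal J\setminus\{a\}$ of size $2d$. The block $(\mathcal I\cup\{a\})\times\mathcal J_0$ gives more than $dN$ equations in the at most $dN$ weights of $(X,X')$. So one equation follows from the others. Permuting rows and columns separately, the symmetry principle shows that each of them does. Choosing $\mathcal J_0$ to consist of $2d-1$ known zeros and one further position proves the rule.

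Apply the rule to the given $Z$, with $\mathcal J=\{1,\dots,R-1\}$. Let $\mathcal I$ consist of the rows $a\ge R$ that contain no exception. There are at least $N-2R\ge N/2$ of them. Let $\mathcal A$ be the set of rows $a$ that do not vanish on $\mathcal J\setminus\{a\}$, and let $t=|\mathcal A|$.

Each row in $\mathcal A$ has fewer than $2d$ zeros there. For $k\le R$, the $k$th such row has at least $k-1$ positions covered by the hypothesis, so it contains at least $k-2d$ exceptions. Summing over $k$ gives $\min(t,R)\le2d+\sqrt{2R}$. The right side is less than $R$, so
$$t\le2d+\sqrt{2R}. \tag{11}$$

**Step 2: reaching the other columns.** List $\mathcal J\setminus\mathcal A$ as $b_1,b_2,\dots$. Let $\mathcal K_s$ be the space of all matrices of the form (7) such that
$$\tilde Z_{ab_k}=0\quad\text{for all }k\le s\text{ and }a\notin\mathcal A\cup\{b_k\}.$$
These spaces are nested, and each contains the given $Z$. With $m=2d^2$, we claim that
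$$\dim\mathcal K_m\le m+2dt. \tag{12}$$

Suppose that a matrix $Z\in\mathcal K_m$ also has $\tilde Z_{b_kb_k}=0$ for $k\le m$, and $\tilde Z_{ab_k}=0$ for $a\in\mathcal A$ and $k\le2d$. Apply the rule to the columns $b_1,\dots,b_m$, using the $n-t-m\ge N/2$ rows outside $\mathcal A\cup\{b_1,\dots,b_m\}$. It gives $Zv_{b_k}=0$ for all $k\le m$.

Row $i$ of $Z$ lies in $\mathbf 1^\perp$. It depends linearly, over $\mathbb F$, on the weights of $X$ at $i$ and those of $X'$ at $i$ and its $G$-neighbors. There are at most $d+d(d+1)\le m$ such weights. By Lemma 2(b) every row is zero, which proves (12).

By (11), $d\ge2$ and $R\ge32d^2$,
$$2m+(2d+1)t+2\le9d^2+\tfrac52d\sqrt{2R}+2\le\tfrac{29}{32}R+2\le R.$$
Hence $\mathcal K_s$ is defined up to $s=2m+2dt+1$. By (12), $\mathcal K_s=\mathcal K_{s+1}$ for some $s\le2m+2dt$.

Put $\Omega=\mathcal A\cup\{b_1,\dots,b_s\}$, so that $|\Omega|\le R$. The equations defining $\mathcal K_s$ imply those for column $b_{s+1}$, and they are invariant under permutations that fix $\Omega$ pointwise. By the symmetry principle, the given $Z$ has $\tilde Z_{ab}=0$ for all distinct $a,b\notin\Omega$. Now $\tilde Z_{ab}=\tilde X_{ab}+(\lambda_a-\lambda_b)\tilde X'_{ab}$. Comparing the entries $(a,b)$ and $(b,a)$ gives
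$$\tilde X_{ab}=\tilde X'_{ab}=0\quad\text{for all distinct }a,b\notin\Omega. \tag{13}$$

**Step 3: removing $\Omega$.** Let $Y=SX'-X'S$. This matrix is antisymmetric and annihilates $\mathbf 1$. By (13), $\tilde Y_{ab}=0$ for all $a,b\notin\Omega$, so $\operatorname{rank}Y\le2R$.

Each row of $Y$ has at most $2d^2+2d\le3d^2$ nonzero entries. Taking a basis among the rows shows that $Y$ has at most $6Rd^2$ nonzero columns. By antisymmetry, all rows and columns of $Y$ lie in the space $\mathcal W$ of vectors in $\mathbf 1^\perp$ supported on these nodes. By Condition 2, $\dim\mathcal W\le6Rd^2\le n-R$.

For $b\notin\Omega$, the vector $Yv_b\in\mathcal W$ is orthogonal to at least $n-R$ eigenvectors, so it vanishes by Lemma 2(b). Each row of $Y$ is then orthogonal to at least $n-R$ eigenvectors, so it vanishes too. Thus $X'$ commutes with $S$. The same argument applies to $X$. ∎

## 7. PROOF OF THEOREM 2

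Let $w$ be generic over a countable field containing the entries of $B$.

**Exact eigenvectors.** First run Algorithm 1 with $\hat v_b=v_b$ and $\tau=0$. Lemma 2(b) shows that every $v_b(i)$ is nonzero and that every $Q(i,\mathcal N)$ has full column rank. In particular, each recorded $\theta=Q(1,\mathcal N)x$ is nonzero. Extend it to all $b\le n$ by
$$\theta_b=\sum_{j\in\mathcal N}x_j\big(1-v_b(j)/v_b(1)\big).$$

Suppose that $\theta$ survives step 4. The identity $Q(i,\mathcal N_i)x^i=Q(1,\mathcal N)x$ has at most $2d$ unknowns and holds at $2d$ frequencies. By Lemma 2(a) it holds at all frequencies. The associated matrix $\hat S$ therefore satisfies $\hat S\mathbf 1=0$ and $\hat Sv_b=\theta_bv_b$ for every $b$.

So $\hat S$ is a nonzero symmetric Laplacian, has degrees at most $d$, and commutes with $S$. By minimality of the $\mathcal N_i$, it has $\frac12\sum_i|\mathcal N_i|$ edges. By Proposition 1(b), it is a multiple of $S$ or has more than $|E|$ edges.

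A multiple of $S$ does occur. Since $N>d^2+1$, some node $l$ is at distance at least three from node 1. Take the true neighborhoods of these two nodes in step 3. By Lemma 2(a), any null vector gives a Laplacian $\sum_b\theta_bv_bv_b^\top$ that commutes with $S$ and has weights $x,x'$ at nodes $1,l$. By Proposition 1(a), the null space is the line spanned by the true weights. The resulting $\theta$ is recorded and survives step 4. Thus the output is a nonzero multiple of $S$.

**Estimated eigenvectors.** Constants below depend only on $S$, $BPB^\top$ and $d$, and $\epsilon$ is small. By Lemma 2(b), the factorization (9) holds with $R$ replaced by $\operatorname{rank}(\Pi B)$. Hence
$$\tilde\Sigma=\sum_b\delta_b(H\Psi e_b)(H\Psi e_b)^\top.$$
Condition 3 gives $\|H\Psi e_b\|=O(h_b)$ for all $b$, and $H\Psi e_b=h_b(e_b+O(\eta))$ for $b\le2d$.

Fix $k\le2d$. The sum of the first $k$ terms has rank $k$ and nonzero eigenvalues at least a constant times $h_k^2$. Its range is within $O(\eta)$ of $\operatorname{span}(e_1,\dots,e_k)$. The other terms and the sampling error together have norm $O(\epsilon h_k^2)$. The noise covariance only shifts the spectrum on $\mathbf 1^\perp$.

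By the Davis–Kahan theorem [19], a spectral projector moves by at most a constant times the perturbation divided by the spectral gap. So the projectors onto $\operatorname{span}(\hat v_1,\dots,\hat v_k)$ and $\operatorname{span}(v_1,\dots,v_k)$ differ by $O(\epsilon)$. Subtracting consecutive projectors gives $\hat v_b=\pm v_b+O(\epsilon)$ for $b\le2d$.

The signs cancel in the matrices $Q$, which therefore change by $O(\epsilon)$. So do the singular values in step 3 and, up to sign, the singular vector of each simple zero singular value. By full column rank, so do the least-squares solutions and residuals in step 4.

The exact run tests finitely many numbers. Choose $\tau_0$ below half the least positive one, and choose $c$ large enough. If $c\epsilon\le\tau\le\tau_0$, every test has the same outcome as in the exact run. The neighborhoods are then correct, and the normalized Laplacian has error at most $c\epsilon$. ∎
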